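# Smoothing Methods with Nearly Optimal High-Order Complexity for Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the dimension-free number of component evaluations needed to minimize the maximum of $q$ convex functions whose $p$th derivatives are $M$-Lipschitz, for every fixed $p\ge2$. Let $K=MR^{p+1}/\epsilon$, where $R$ bounds the distance to a minimizer and $\epsilon$ is the accuracy. For $K$ above a constant, the randomized complexity is
$$\tilde\Theta\big(qK^{2/(3p+3)}+q^{(3p-1)/(3p+1)}K^{2/(3p+1)}\big).$$
For methods using gradients and Hessians, this is $qK^{2/9}+q^{5/7}K^{2/7}$, whereas accelerated methods that differentiate every component use $\tilde O(qK^{2/7})$ evaluations. If only derivative evaluations are counted, a deterministic active set method needs $\tilde O(q+q^{(3p-1)/(3p+1)}K^{2/(3p+1)})$ of them. Both methods smooth the maximum of convex minorants built from old Taylor polynomials. The main tool is an inequality showing that the gap between a function and such a minorant cannot close quickly, however large the lower-order derivatives are. Only evaluations are counted, and the auxiliary model problems are assumed to be solved exactly.

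## 1. Introduction

This paper concerns the unconstrained minimax problem
$$\min_{x\in\mathbb R^n}\Big\{F(x)=\max_{j\in Q}f_j(x)\Big\},\qquad Q=\{1,\dots,q\},\quad q\ge2, \tag{1}$$
with smooth convex components. Smoothing methods replace $F$ by a differentiable function. The usual choice is the aggregate function [1]
$$F_t(x)=t\ln\sum_{j\in Q}\exp(f_j(x)/t),\qquad F\le F_t\le F+t\ln q. \tag{2}$$
A Newton step for $F_t$ requires the gradient and Hessian of every component, which is expensive when $q$ is large.

Active set strategies aim to reduce this cost. In [2, 3], the sum in (2) is truncated. In [4], Zhou and Yang introduced the function
$$c\alpha+\frac t2\sum_{j\in Q}\Big(1+\frac{f_j(x)-c\alpha}{t}\Big)_+^2, \tag{3}$$
whose derivatives involve only the components with $f_j(x)>c\alpha-t$. These methods read all component values and differentiate only some components. They converge and perform well in experiments. This raises the question of how many gradient and Hessian evaluations can be saved in the worst case.

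Let $R$ bound the distance to a minimizer. For $G$-Lipschitz components with $L_1$-Lipschitz gradients, Carmon, Jambulapati, Jin, and Sidford [5, 6] obtained a first-order method with $\tilde O(q(L_1R^2/\epsilon)^{1/3}+(GR/\epsilon)^2)$ evaluations. They also proved a lower bound that matches its first term. In [7, 8], bundle methods were analyzed that use only the gradient of an active piece. In [9], value and subgradient queries were counted separately for nonsmooth components.

For a single convex function with an $M$-Lipschitz $p$th derivative, the complexity is $\Theta(K^{2/(3p+1)})$, where $K=MR^{p+1}/\epsilon$ [10–13]. High-order steps for composite problems such as (1) were developed in [14]. Combined with accelerated proximal schemes [10, 15], they lead to $\tilde O(qK^{2/(3p+1)})$ evaluations, because each step differentiates all components. We know of no better dependence on $q$ under the assumptions below.

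Let
$$N_1=qK^{2/(3p+3)},\qquad N_2=q^{(3p-1)/(3p+1)}K^{2/(3p+1)}. \tag{4}$$
For $p\ge2$ and under Assumptions 1 and 2, we prove the following.

- A randomized smoothing method uses $\tilde O(N_1+N_2)$ evaluations of all kinds in expectation (Theorem 1).
- For $K$ above a constant and $n$ large, every randomized method needs $\Omega(N_1+N_2)$ evaluations (Theorem 2).
- A deterministic active set method, which reads all component values at each iteration, uses $\tilde O(q+N_2)$ derivative evaluations (Theorem 1).

Thus, for $p=2$ and $K\ge q$, an active set strategy saves a factor $q^{2/7}$ of the gradient and Hessian evaluations, up to logarithms. None of the bounds involves a Lipschitz constant of the components or of their derivatives of order below $p$.

Several ingredients are adapted from earlier work. Refreshing one lower model at a time is the principle of SDCA and MISO [16, 17], and accelerating such a method by an outer loop is the principle of Catalyst [18]. The barrier in Subroutine 1 follows analytic center cutting plane methods [19]. Working in a ball where the weights of (2) are stable comes from [5, 6], and the outer loop is a variant of ball acceleration [20]. The hard examples use the hidden chains of [21, 5].

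The new ingredient is Lemma 3. The analyses of SDCA and MISO use that a function minus a linear minorant is convex and smooth. This fails for a function minus its Taylor polynomial of order $p\ge2$, and the polynomial is not even a minorant. Lemma 3 supplies a substitute for every such order.

We use the following assumptions and conventions.

**Assumption 1.** For an integer $p\ge2$ and some $M>0$, each $f_j:\mathbb R^n\to\mathbb R$ is convex and $p$ times differentiable, and $\|\nabla^pf_j(x)-\nabla^pf_j(x')\|\le M\|x-x'\|$ for all $x,x'$.

**Assumption 2.** $F$ has a minimizer $x^*$ with $\|x^*-x^0\|\le R$, and $K=MR^{p+1}/\epsilon\ge1$.

Norms are Euclidean norms and the induced norms of multilinear forms. A *value evaluation* returns one number $f_j(x)$. A *derivative evaluation* returns $f_j(x),\nabla f_j(x),\dots,\nabla^pf_j(x)$ for one $j$. An *$\epsilon$-solution* is a point with $F(x)-F(x^*)\le\epsilon$. The letter $C$ and the constants in $O(\cdot)$ depend only on $p$, and $C$ may change from line to line. A tilde hides logarithms of $q$ and $K$.

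**Lemma 1.** *(i) Let $f$ satisfy Assumption 1, and let $P_b$ be its Taylor polynomial of order $p$ at $b$. Then*
$$\|\nabla^k(f-P_b)(x)\|\le M\|x-b\|^{p+1-k},\qquad 0\le k\le p.$$

*(ii) Let $W$ be a polynomial of degree at most $p$ in one or two variables. If the sides of a subrectangle are fixed fractions of those of a rectangle, then the maximum of $|W|$ on the rectangle is at most a constant times its maximum on the subrectangle. The constant depends only on $p$ and the fractions. Moreover, $|W_s(0,\tau)|\le C\max_{0\le s\le1}|W(s,\tau)|$.*

Part (i) is Taylor's theorem. Part (ii) follows, after rescaling, from the equivalence of norms on a finite-dimensional space.

## 2. A Smoothing Function Built from Taylor Minorants

In this section, we fix a center $y$ and a radius $r>0$, and put
$$B_1=\{x:\|x-y\|\le r\},\quad B_2=\{x:\|x-y\|\le2r\},\quad L=6^pMr^{p-1},\quad \mu=5L/q. \tag{10}$$

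Let $f$ be one component, and let
$$D(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle\ge0.$$
A derivative evaluation at $b\in B_1$ determines the affine functions
$$\ell_{b,z}(x)=P_b(z)+\langle\nabla P_b(z),x-z\rangle-L\|z-b\|^2,\qquad \|z-b\|\le6r. \tag{11}$$
For a finite nonempty set $Z\subset B_1$ of evaluation points, define the convex *model*
$$m(x)=\max\{\ell_{b,z}(x):\ b\in Z,\ \|z-b\|\le6r\}. \tag{12}$$

**Lemma 2.** *For $b\in B_1$, $\|z-b\|\le6r$, and $x\in B_2$,*
$$D(x,z)+\tfrac12L\|z-b\|^2\le f(x)-\ell_{b,z}(x)\le D(x,z)+\tfrac32L\|z-b\|^2. \tag{13}$$
*Consequently, $m\le f$ on $B_2$, and*
$$f(x)-m(x)\le\tfrac32L\|x-b\|^2\qquad(x\in B_1,\ b\in Z). \tag{14}$$

*Proof.* With $e=f-P_b$, we have
$$f(x)-\ell_{b,z}(x)=D(x,z)+L\|z-b\|^2+e(z)+\langle\nabla e(z),x-z\rangle .$$
Since $\|x-z\|\le9r$, Lemma 1 bounds the sum of the last two terms in absolute value by
$$15rM\|z-b\|^p\le15\cdot6^{p-2}Mr^{p-1}\|z-b\|^2\le\tfrac12L\|z-b\|^2 .$$
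This proves (13). Taking $z=x$ gives (14). □

*Remark 1.* For $p=2$, the maximization over $z$ is explicit. With $A_b=\nabla^2f(b)$, the model on $B_2$ is the maximum over $b\in Z$ of the convex quadratics
$$f(b)+\langle\nabla f(b),x-b\rangle+\tfrac12(x-b)^TA_b^2(A_b+2LI)^{-1}(x-b).$$
Thus large eigenvalues of an old Hessian are nearly kept, and small ones are nearly discarded.

The next lemma shows that a gap between $f$ and $m$ at $x$ persists around $x$, when it is measured against any tangent of $m$.

**Lemma 3.** *There is a constant $\kappa\ge1$, depending only on $p$, with the following property. Let $x,u\in B_1$, and let $\ell\le m$ be an affine function with $\ell(x)=m(x)$. Then*
$$f(x)-m(x)\le\kappa\big(f(u)-\ell(u)+L\|u-x\|^2\big). \tag{15}$$

*Proof.* The function $\ell$ is a convex combination of functions (11) that attain the maximum (12) at $x$. It therefore suffices to treat one such function $\ell=\ell_{b,z}$. By (13) and (14), $\|z-b\|^2\le3\|x-b\|^2\le12r^2$, so $\|z-b\|\le4r$. Put
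$$h=x-u,\qquad w=u-z,\qquad A=D(u,z)+L\|z-b\|^2+L\|h\|^2 .$$
Then $\|h\|\le2r$ and $\|w\|\le6r$. By (13),
$$A\le2\big(f(u)-\ell(u)+L\|h\|^2\big),\qquad f(x)-m(x)\le D(x,z)+\tfrac32A .$$
So we need only prove $D(x,z)\le CA$.

Consider the nonnegative convex function
$$\phi(s,\tau)=D(z+sw+\tau h,\ z).$$
It vanishes together with its gradient at the origin. Moreover, $\phi(1,0)=D(u,z)\le A$ and $\phi(1,1)=D(x,z)$.

(i) *A consequence of maximality.* For $0<\tau\le1$, the point $z'=z+\tau h$ satisfies $\|z'-b\|\le6r$. Hence $\ell_{b,z'}(x)\le\ell_{b,z}(x)$, and (13) gives
$$D(x,z)\le D(x,z')+\tfrac32L\|z'-b\|^2\le D(x,z')+3A .$$
Since $x-z'=w+(1-\tau)h$, this can be written as
$$\phi(0,\tau)+\phi_s(0,\tau)+(1-\tau)\phi_\tau(0,\tau)\le3A. \tag{16}$$

(ii) *Polynomial structure.* Let $U$ be the Taylor polynomial of $\phi$ of order $p$ at the origin. For $0\le s\le1$ and $|\tau|\le1$, Lemma 1 gives
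$$|(\phi-U)_{\tau\tau}(s,\tau)|\le M(8r)^{p-1}\|h\|^2\le CA,\qquad |(\phi-U)_s(0,\tau)|\le M\|h\|^p\|w\|\le CA. \tag{17}$$
Define
$$S(s,\tau)=\phi(s,\tau)-\phi(s,0)-\tau\phi_\tau(s,0)\ge0,$$
$$W(s,\tau)=U(s,\tau)-U(s,0)-\tau U_\tau(s,0).$$
By (17), $|S-W|\le CA$ on this rectangle. Also $S(0,\tau)=\phi(0,\tau)$. For $0<\tau\le1$, let $\omega(\tau)$ be the maximum of $|W|$ on $[0,1]\times[-\tau,\tau]$. Then
$$\phi(1,\tau)+\phi(1,-\tau)=2\phi(1,0)+S(1,\tau)+S(1,-\tau)\le C(A+\omega(\tau)). \tag{18}$$

(iii) *A bound for $\omega$.* The function $\phi(0,\cdot)$ is nondecreasing on $[0,\tau]$. Hence $|W(0,\cdot)|\le C(A+\phi(0,\tau))$ on $[0,\tau]$. By Lemma 1(ii), a bound of the same form holds on $[-\tau,\tau]$, and therefore it also holds there for $\phi(0,\cdot)$.

If $0\le s\le1/2$ and $|\sigma|\le\tau/2$, then $(s,\sigma)$ is a convex combination of $(1,0)$ and $(0,\sigma/(1-s))$. Thus $\phi(s,\sigma)\le C(A+\phi(0,\tau))$. On the same rectangle,
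$$0\le S(s,\sigma)\le S(s,\sigma)+S(s,-\sigma)\le\phi(s,\sigma)+\phi(s,-\sigma).$$
This bounds $|W|$ on $[0,1/2]\times[-\tau/2,\tau/2]$, and Lemma 1(ii) yields
$$\omega(\tau)\le C(A+\phi(0,\tau)). \tag{19}$$

(iv) *A bound for $\phi_s$.* By convexity in $s$ and (18),
$$\phi_s(0,-\tau)\le\phi(1,-\tau)-\phi(0,-\tau)\le C(A+\omega(\tau)).$$
Since $U_s(0,0)=0$ and the terms linear in $\tau$ cancel,
$$U_s(0,\tau)+U_s(0,-\tau)=W_s(0,\tau)+W_s(0,-\tau).$$
The right side is at most $C\omega(\tau)$ in absolute value by Lemma 1(ii). Together with (17) and (19), these facts give
$$\phi_s(0,\tau)\ge-C(A+\phi(0,\tau)). \tag{20}$$

(v) *Conclusion.* Convexity gives $\phi_\tau(0,\tau)\ge\phi(0,\tau)/\tau$. By (16) and (20), there is a constant $C_1>0$, depending only on $p$, such that
$$\frac{1-\tau}{\tau}\,\phi(0,\tau)\le C_1(A+\phi(0,\tau))\qquad(0<\tau\le1).$$
For $\tau_0=1/(2C_1+1)$, it follows that $\phi(0,\tau_0)\le A$. Then $\omega(\tau_0)\le CA$ by (19), and $\omega(1)\le CA$ by Lemma 1(ii). Finally, (18) gives $D(x,z)=\phi(1,1)\le CA$. □

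We now give each component $f_j$ its own set $Z_j\ni y$ and its own model $m_j$. Write $\mathbf f=(f_j)_{j\in Q}$ and $\mathbf m=(m_j)_{j\in Q}$. Let $\Psi:\mathbb R^q\to\mathbb R$ be convex and continuously differentiable, with gradients in the unit simplex. Our smoothing function is $\Psi(\mathbf m(x))$, and the *model problem* is
$$V=\min_{x\in B_1}\ \Psi(\mathbf m(x))+\tfrac\mu2\|x-y\|^2. \tag{21}$$
Solving it requires no new evaluations.

Let $V^*$ be the value of (21) with $\mathbf f$ in place of $\mathbf m$. The function $\Psi$ is monotone, and adding a constant to all its arguments adds that constant to its value. Hence Lemma 2 gives
$$0\le V^*-V\le\tfrac32Lr^2. \tag{22}$$

Let $x$ solve (21), and put
$$\lambda=\nabla\Psi(\mathbf m(x)),\qquad \delta_j=f_j(x)-m_j(x)\ge0.$$
By the optimality conditions, there are affine functions $\ell_j\le m_j$ with $\ell_j(x)=m_j(x)$, and a number $\nu$, such that
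$$\sum_{j\in Q}\lambda_j\nabla\ell_j=-\nu(x-y),\qquad \nu\ge\mu,\qquad \nu=\mu\ \text{ if }\|x-y\|<r. \tag{23}$$
In particular, for $u\in B_1$,
$$\sum_{j\in Q}\lambda_j(\ell_j(u)-\ell_j(x))+\tfrac\mu2\|u-y\|^2\ge\tfrac\mu2\|x-y\|^2+\tfrac\mu2\|u-x\|^2. \tag{24}$$
To *refresh* component $j$ means to make a derivative evaluation of $f_j$ at $x$ and add $x$ to $Z_j$.

**Lemma 4.** *Refreshing component $j$ increases $V$ by at least $\min\{\lambda_j,1/q\}\,\delta_j/\kappa$.*

*Proof.* Let $\mathbf m^+$ be the new vector of models, and let $\vartheta=\min\{\lambda_j,1/q\}$. For $u\in B_1$, (14) and Lemma 3 give
$$m_j^+(u)\ge f_j(u)-\tfrac32L\|u-x\|^2\ge\ell_j(u)+\delta_j/\kappa-\tfrac52L\|u-x\|^2.$$
Since also $m_j^+\ge\ell_j$, and since $5L\vartheta\le\mu$,
$$\lambda_j(m_j^+(u)-\ell_j(u))\ge\vartheta(m_j^+(u)-\ell_j(u))\ge\vartheta\delta_j/\kappa-\tfrac\mu2\|u-x\|^2.$$
By convexity of $\Psi$,
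$$\Psi(\mathbf m^+(u))\ge\Psi(\mathbf m(x))+\sum_{i\in Q}\lambda_i(\ell_i(u)-\ell_i(x))+\vartheta\delta_j/\kappa-\tfrac\mu2\|u-x\|^2.$$
Add $\frac\mu2\|u-y\|^2$, apply (24), and minimize over $u\in B_1$. □

## 3. A Smoothing Method and Its Complexity

In this section, Lemma 4 is used to solve local problems with $\tilde O(q)$ refreshes, and an outer loop accelerates the local steps. The method has two versions. Version I is deterministic and chooses components from an active set. Version II chooses them at random and reads fewer values.

**Definition 1.** Let $H$ be convex and $\eta>0$. A pair $(x,\nu)$ is an *$\eta$-local solution* for $H$ if $x\in B_1$, $\nu\ge\mu$, $\nu=\mu$ whenever $\|x-y\|<r$, and
$$H(u)\ge H(x)-\eta-\nu\langle x-y,u-x\rangle\qquad(u\in B_2). \tag{25}$$

**Algorithm 1.**

*Data.* $x^0$, $M$, $R$, $\epsilon$.

*Step 0.* Build the models with $y=x^0$, $r=R$, and $Z_j=\{x^0\}$. Let $\bar x$ minimize $\max_jm_j$ over $B_1$. Set $\Delta=\frac32\,6^pMR^{p+1}$.

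*Step 1 (parameters).* If $\Delta\le\epsilon$, return $\bar x$. Otherwise, set $k=6^pMR^{p+1}/\Delta$.

- In Version I, set $H=F$ and $T=\lceil(10k/q)^{2/(3p+1)}\rceil$.
- In Version II, set $t=\Delta/(8\ln q)$, $H=F_t$, and
$$T=\big\lceil\max\{(10k/q)^{2/(3p+1)},\ (12k\ln q)^{2/(3p+3)}\}\big\rceil .$$

Set $r=RT^{-3/2}$, $\eta=\Delta/(16T^{3/2})$, and $v=x^0$. Define $L$ and $\mu$ by (10).

*Step 2 (local steps).* Repeat the following $7T$ times.

1. Set $y=\bar x+(v-\bar x)/T$. Obtain $x$ from Subroutine 1 in Version I, or from Subroutine 2 in Version II.
2. If $H(x)\le H(\bar x)-\Delta/(8T)$, replace $\bar x$ by $x$ (a *serious step*).
3. Otherwise (a *null step*), if $x\ne y$, replace $v$ by $v+RT^{-1/2}(x-y)/\|x-y\|$.

*Step 3.* Halve $\Delta$ and go to Step 1.

The parameters satisfy
$$\mu\le\frac{T^2\Delta}{2R^2},\qquad \frac{Lr^2}{\eta}\le16k,\qquad\text{and, in Version II,}\quad \tfrac32Lr^2\le t. \tag{26}$$

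**Subroutine 1 (active set).** This subroutine uses
$$\Psi(a)=\Psi_\gamma(a)=\min_{\alpha>\max_ja_j}\Big\{\alpha-\gamma\sum_{j\in Q}\ln(\alpha-a_j)\Big\}.$$

*Substep 0.* Set $Z_j=\{y\}$ for all $j$, and set $\gamma=Lr^2/q$.

*Substep 1.* Solve (21), obtaining $x$ and the minimizing $\alpha$. Set $s_j=\alpha-m_j(x)$, evaluate all values $f_j(x)$, and form the active set
$$\mathcal A=\{j\in Q:\ \delta_j>\tfrac12\max\{s_j,q\gamma\}\}. \tag{27}$$
If $\mathcal A\neq\emptyset$, refresh one component in $\mathcal A$ and repeat Substep 1.

*Substep 2.* If $\frac32q\gamma\le\eta$, return $x$. Otherwise, halve $\gamma$ and go to Substep 1.

**Subroutine 2 (sampling).** This subroutine uses $\Psi(a)=t\ln\sum_j\exp(a_j/t)$.

*Substep 0.* Set $Z_j=\{y\}$ for all $j$.

*Substep 1.* Repeat $q$ times: solve (21), draw $j$ with probability $\frac12(\lambda_j+1/q)$, and refresh component $j$.

*Substep 2.* Solve (21), evaluate all values $f_j(x)$, and compute $\Gamma=\Psi(\mathbf f(x))-\Psi(\mathbf m(x))$. If $\Gamma\le\eta$, return $x$. Otherwise, go to Substep 1.

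**Lemma 5.** *The output of Subroutine 1, together with $\nu$ from (23), is an $\eta$-local solution for $F$. The subroutine makes $O(q\ln(2+Lr^2/\eta))$ derivative evaluations. Substep 1 is executed at most the same order of times.*

*Proof.* Here $\lambda_j=\gamma/s_j$ and $\sum_j\lambda_j=1$, so
$$\sum_j\lambda_jm_j(x)=\alpha-q\gamma,\qquad \min\{\lambda_j,1/q\}=\frac{\gamma}{\max\{s_j,q\gamma\}}.$$
By Lemma 4 and (27), each refresh increases $V$ by more than $\gamma/(2\kappa)$.

We claim that $V^*-V\le2q\gamma$ whenever a new value of $\gamma$ is set. It then follows that each value of $\gamma$ is used for at most $4\kappa q$ refreshes, which proves the count. For the first value, the claim follows from (22).

Suppose that $\mathcal A=\emptyset$. Then
$$\alpha+\tfrac12q\gamma-f_j(x)\ge\tfrac12s_j\qquad(j\in Q). \tag{28}$$
Let $\gamma'=\gamma/2$ and
$$\beta=\tfrac\mu2\|x-y\|^2-\gamma'\sum_j\ln(s_j/2).$$
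Denote the optimal values for the parameter $\gamma'$ by $V_{\gamma'}$ and $V^*_{\gamma'}$. Testing the point $(x,\alpha+q\gamma/2)$ and using (28) gives
$$V^*_{\gamma'}\le\alpha+q\gamma'+\beta .$$
The tangent inequality for $-\ln$ at $s_j/2$ gives, for every $a\in\mathbb R^q$,
$$\Psi_{\gamma'}(a)\ge\sum_j\lambda_ja_j+q\gamma'-\gamma'\sum_j\ln(s_j/2).$$
Take $a=\mathbf m(u)$ and apply (24). This yields
$$V_{\gamma'}\ge\alpha-q\gamma+q\gamma'+\beta .$$
Hence $V^*_{\gamma'}-V_{\gamma'}\le2q\gamma'$, as claimed.

At termination, (28) gives $F(x)\le\alpha+q\gamma/2$. For $u\in B_2$, Lemma 2 and (23) then give
$$F(u)\ge\sum_j\lambda_j\ell_j(u)=\alpha-q\gamma-\nu\langle x-y,u-x\rangle\ge F(x)-\tfrac32q\gamma-\nu\langle x-y,u-x\rangle .$$
This proves (25). □

**Lemma 6.** *Suppose that $\frac32Lr^2\le t$. The output of Subroutine 2, together with $\nu$ from (23), is an $\eta$-local solution for $F_t$. The expected number of evaluations of all kinds is $O(q\ln(2+qLr^2/\eta))$.*

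*Proof.* For $u\in B_2$, Lemma 2, convexity of $\Psi$, and (23) give
$$F_t(u)\ge\Psi(\mathbf m(u))\ge\Psi(\mathbf m(x))-\nu\langle x-y,u-x\rangle .$$
Since $\Psi(\mathbf m(x))=F_t(x)-\Gamma$, the stopping test implies (25).

For the count, let the refreshes continue indefinitely. Let $G_i$ and $\Gamma_i$ be the values of $V^*-V$ and $\Gamma$ after $i$ refreshes. Testing the current $x$ in the problem defining $V^*$ gives $G_i\le\Gamma_i$. By (14), $0\le\delta_j\le t$, so
$$\Gamma_i=t\ln\sum_j\lambda_je^{\delta_j/t}\le t\sum_j\lambda_j(e^{\delta_j/t}-1)\le2\sum_j\lambda_j\delta_j .$$
Component $j$ is drawn with probability at least $\frac12\max\{\lambda_j,1/q\}$. By Lemma 4, the conditional expectation of $G_i-G_{i+1}$ is at least
$$\frac1{2\kappa q}\sum_j\lambda_j\delta_j\ge\frac{\Gamma_i}{4\kappa q}\ge\frac{G_i}{4\kappa q}.$$
Together with (22), this gives
$$\mathbb E\,\Gamma_i\le4\kappa q\,\mathbb E\,G_i\le6\kappa qLr^2e^{-i/(4\kappa q)}.$$
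By Markov's inequality, the first $l$ stopping tests all fail with probability at most
$$\min\{1,\ 6\kappa qLr^2e^{-l/(4\kappa)}/\eta\}.$$
Summing over $l$ shows that the expected number of tests is $O(\ln(2+qLr^2/\eta))$. Each test accounts for $2q$ evaluations, and Substep 0 costs $q$ more. □

**Lemma 7.** *Whenever Step 1 is entered, $F(\bar x)-F(x^*)\le\Delta$.*

*Proof.* In Step 0, we have $x^*\in B_1$, so Lemma 2 gives
$$F(\bar x)\le\max_jm_j(\bar x)+\tfrac32LR^2\le F(x^*)+\Delta .$$

Suppose that the statement holds at the start of Step 2. Put $e=H(\bar x)-H(x^*)$. Since $F\le H\le F+\Delta/8$, initially $e\le9\Delta/8$. It suffices to reach $e\le3\Delta/8$, because $e$ never increases and this inequality implies $F(\bar x)-F(x^*)\le\Delta/2$.

Suppose, to the contrary, that $e>3\Delta/8$ throughout Step 2, including at its end. Then there are fewer than $6T$ serious steps. We show that each null step decreases $\|v-x^*\|^2$ by more than $R^2/T$, provided that $\|v-x^*\|\le R$. This condition holds initially and is then preserved. So there are fewer than $T$ null steps, a contradiction.

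Consider a null step. By Lemmas 5 and 6 and (26), its point $x$ belongs to an $\eta$-local solution $(x,\nu)$ for $H$. Put
$$h=x-y,\qquad u=\bar x+(x^*-\bar x)/T .$$
Then
$$u-x=(x^*-v)/T-h,\qquad \|u-x\|\le R/T+r\le2r\sqrt T .$$
The convex function $H(\cdot)-H(x)+\nu\langle h,\cdot-x\rangle$ vanishes at $x$. By (25), it is at least $-\eta$ within distance $r$ of $x$. Hence its value at $u$ is at least $-2\sqrt T\eta=-\Delta/(8T)$.

On the other hand, convexity and the failure of the descent test give
$$H(u)\le H(\bar x)-\frac{3\Delta}{8T}<H(x)-\frac{\Delta}{4T}.$$
Therefore $\nu\langle h,u-x\rangle>\Delta/(8T)$. In particular $h\ne0$, and
$$\Big\langle\frac h{\|h\|},x^*-v\Big\rangle>T\|h\|+\frac{\Delta}{8\nu\|h\|}. \tag{29}$$

If $\|h\|=r$, the right side of (29) is at least $Tr=R/\sqrt T$. Otherwise $\nu=\mu$, and the right side is at least $\sqrt{T\Delta/(2\mu)}$, which is at least $R/\sqrt T$ by (26). Moving $v$ a distance $R/\sqrt T$ along $h$ therefore decreases $\|v-x^*\|^2$ by more than $R^2/T$. □

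**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $N_1,N_2$ be given by (4).*

*(i) Version I of Algorithm 1 returns an $\epsilon$-solution after*
$$O\big((q\ln(2K)+N_2)\ln(2K)\big)$$
*derivative evaluations. It evaluates the full vector of component values at most the same order of times.*

*(ii) Version II terminates almost surely and returns an $\epsilon$-solution. Its expected number of evaluations of all kinds is*
$$O\big((N_1(\ln q)^{2/(3p+3)}+N_2)\ln(qK)\big).$$

*Proof.* The output is an $\epsilon$-solution by Lemma 7. The parameter $k$ starts at $2/3$, doubles after each pass through Step 3, and stays below $6^pK$. Summing geometric series, the total number of local steps is
$$O\big(\ln(2K)+(K/q)^{2/(3p+1)}\big)$$
in Version I, and
$$O\big((K\ln q)^{2/(3p+3)}+(K/q)^{2/(3p+1)}\big)$$
in Version II.

By (26) and Lemma 5, a local step of Version I uses $O(q\ln(2K))$ derivative evaluations and value vectors. By (26) and Lemma 6, a local step of Version II uses $O(q\ln(qK))$ evaluations in expectation, conditionally on the past. The descent test needs at most two further value vectors. Since $q(K/q)^{2/(3p+1)}=N_2$, both bounds follow. □

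*Remark 2.* The theorem counts evaluations and does not bound arithmetic work. For $p=2$, Remark 1 shows that (21) is a convex problem with explicit quadratic data. For $p\ge3$, we do not claim that (12) can be evaluated in polynomial time.

## 4. Lower Bounds

In this section, we show that Theorem 1(ii) is optimal up to logarithmic factors. We also bound the number of derivative evaluations from below when values are not charged.

Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$ and whose second derivative is nonnegative, is supported in $[0,1]$, and has integral one. Then $0\le\psi'\le1$ and $\psi(s)\ge\max\{0,s-1\}$.

Let $T\ge1$ be an integer, and let $u_1,\dots,u_T$ be unit vectors in $\mathbb R^d$. For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, put
$$\xi_0=4T,\qquad \xi_i=\langle u_i,x_i\rangle,\qquad \varrho(x)=\sqrt{1+\|x\|^2},\qquad \theta=\frac1{60\,T^{5/2}}.$$
For $I\subseteq[T]=\{1,\dots,T\}$, define
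$$\psi_i(x)=\psi(\xi_{i-1}-\xi_i-3\theta\varrho(x)),\qquad g_I(x)=3\theta T\varrho(x)+\sum_{i\in I}\psi_i(x). \tag{30}$$

**Lemma 8.** *(i) Each $g_I$ is convex, and its $p$th derivative is $M_p$-Lipschitz, where $M_p$ depends only on $p$.*

*(ii) If $i\ge2$ and $|\xi_{i-1}|,|\xi_i|\le\theta\varrho(x)$, then $\psi_i$ vanishes near $x$.*

*(iii) Let $I_1,\dots,I_l$ partition $[T]$, with empty parts allowed, and let $g=\max_jg_{I_j}$. Then $g$ has a minimizer of norm at most $4T^{3/2}$, and $\min g\le1/4$. If $|\xi_T|\le\theta\varrho(x)$, then $g(x)\ge\frac34\max\{1,T/l\}$.*

*Proof.* (i) The function $(a,b)\mapsto\psi(a-b)+b$ is convex and nondecreasing in $b$. Thus $\psi_i+3\theta\varrho$ is convex, and so is $g_I$.

The derivatives of $\psi$ and $\varrho$ of each positive order are bounded independently of the dimension. Let $h^1,\dots,h^{p+1}$ be unit vectors, and put $\zeta_i^a=\langle\nabla\xi_{i-1}-\nabla\xi_i,h^a\rangle$. The chain rule gives
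$$|\nabla^{p+1}\psi_i(x)[h^1,\dots,h^{p+1}]|\le C\prod_{a=1}^{p+1}|\zeta_i^a|+C\theta .$$
Since $\sum_i(\zeta_i^a)^2\le4$ for each $a$ and $\theta T\le1$, the sum over $i$ is at most $C$.

(ii) The argument of $\psi$ is strictly negative at $x$.

(iii) All $\psi_i$ vanish at $x^\circ=4T(u_1,\dots,u_T)$, which has norm $4T^{3/2}$. Hence $g(x^\circ)=3\theta T\varrho(x^\circ)\le1/4$. Since $g\ge3\theta T\varrho$, a minimizer exists and has norm at most $\|x^\circ\|$.

Now let $|\xi_T|\le\theta\varrho(x)$, and put $b=3\theta T\varrho(x)$. If $b\ge3T/4$, the bound follows from $g(x)\ge b$. Otherwise,
$$\sum_i\psi_i(x)\ge4T-\xi_T-b-T\ge3T-\tfrac43b\ge2T .$$
Then some $\psi_i(x)$ is at least $2$, and the sum over some part $I_j$ is at least $2T/l$. □

**Lemma 9.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $l\le d$. Suppose that each of the vectors $w^1,\dots,w^l$ is determined by the inner products of $u$ with the preceding ones. Then $|\langle u,w^i\rangle|\le\theta\|w^i\|$ for all $i$, except with probability at most $l/(d\theta^2)$.*

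*Proof.* Orthonormalize the vectors successively. When $w^i$ lies in the span of the basis vectors already chosen, choose any new orthogonal unit vector. Given the earlier coordinates of $u$ in this basis, the remaining part of $u$ is uniform on a sphere in the orthogonal complement. The $l$ coordinates therefore have the same law as $l$ fixed coordinates of $u$. Their squared sum has mean $l/d$, and Markov's inequality applies. □

**Theorem 2.** *For each $p\ge2$, there are constants $c_0,C_0>0$ with the following property. Fix $q\ge2$, $M$, $R$, and $\epsilon$. Consider a randomized method that makes at most $N$ evaluations, where $N$ does not depend on the dimension. Suppose that one of the following holds.*

*(i) $K\ge C_0$ and $N\le c_0(N_1+N_2)$.*

*(ii) $K\ge C_0q^{(p+1)/2}$, and the method makes at most $c_0\,q^{2p/(3p+1)}K^{2/(3p+1)}$ derivative evaluations.*

*Then, in sufficiently large dimension, there is a problem satisfying Assumptions 1 and 2 on which the method returns an $\epsilon$-solution with probability at most $1/4$.*

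*Proof.* We take $x^0=0$ and give a random problem on which every deterministic method succeeds with probability at most $1/4$. Averaging then proves the statement. We work with the functions (30) and rescale them at the end of each part. The rescaling
$$g\longmapsto\frac{M\varsigma^{p+1}}{M_p}\,g(\cdot/\varsigma) \tag{31}$$
makes the $p$th derivative $M$-Lipschitz and multiplies distances by $\varsigma$.

(i) Choose the $u_i$ uniformly on the sphere, and choose $J_1,\dots,J_T$ uniformly in $Q$, all independently. Let $I_j=\{i:J_i=j\}$ and $f_j=g_{I_j}$.

Run the method with simulated answers, starting at level $l=0$. At a query $(j,x)$, first increase $l$ by one if $l<T$ and $j=J_{l+1}$. Then answer with the function $g_{I_j\cap[l]}$. Call $u_i$ *hidden* while $l<i$. Call the run *good* if every query point, and the output, satisfies $|\xi_i|\le\theta\varrho(x)$ for every $u_i$ that is hidden when the point is chosen.

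The answers do not depend on hidden vectors. Apply Lemma 9 to each $u_i$, conditionally on all other random choices. The run is good except with probability $T(N+1)/(d\theta^2)$, which is at most $1/20$ for large $d$. By Lemma 8(ii), all answers in a good run are the true answers.

Once level $i-1$ has been reached, the queries do not depend on $J_i$ until one of them uses that index. Thus level $i$ is reached within the next $q/10$ queries with probability at most $1/10$. To reach level $T$ within $qT/20$ queries, this must happen for at least half of the levels. By Markov's inequality, the probability of that event is at most $1/5$.

Consequently, if $N\le qT/20$, then with probability at least $3/4$ the run is good and $u_T$ is still hidden at the end. By Lemma 8(iii), the output then has error at least $\frac12\max\{1,T/q\}$.

Apply (31) with $\varsigma=R/(4T^{3/2})$. Assumption 2 holds, and the error is at least
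$$C^{-1}MR^{p+1}T^{-3(p+1)/2}\max\{1,T/q\}.$$
This exceeds $\epsilon$ for
$$T=\big\lfloor c_1\max\{K^{2/(3p+3)},(K/q)^{2/(3p+1)}\}\big\rfloor,$$
where $c_1>0$ is small and depends only on $p$. For large $C_0$, we have $T\ge1$. For small $c_0$, we then have $c_0(N_1+N_2)\le qT/20$.

(ii) Split the variable into $q$ blocks $x^{(1)},\dots,x^{(q)}$. Let $f_j$ be an independent random copy of $g_{[T]}$ acting on $x^{(j)}$. Lemma 8(iii), applied with one part to each copy, shows that $F$ has a minimizer of norm at most $4T^{3/2}\sqrt q$, and that $\min F\le1/4$.

Keep one level $l_j$ for each copy, initially zero. At a derivative evaluation of $f_j$, increase $l_j$ by one, up to $T$, and answer with $g_{[l_j]}$. At a value evaluation, answer with the value of $g_{[\min\{l_j+1,T\}]}$. Define hidden vectors and good runs within each copy as before.

The answers depend on a hidden vector only through its inner products with query points. By Lemma 9, the run is good with probability at least $3/4$ for large $d$. By Lemma 8(ii), its answers are then the true answers.

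With fewer than $qT$ derivative evaluations, some copy ends with $l_j<T$. In a good run, the output therefore has error at least $3T/4-1/4\ge T/2$. After applying (31) with $\varsigma=R/(4T^{3/2}\sqrt q)$, the error is at least
$$C^{-1}MR^{p+1}q^{-(p+1)/2}T^{-(3p+1)/2}.$$
This exceeds $\epsilon$ for $T=\lfloor c_1(Kq^{-(p+1)/2})^{2/(3p+1)}\rfloor$ with $c_1$ small. For large $C_0$, we have $T\ge1$, and $qT$ is of order $q^{2p/(3p+1)}K^{2/(3p+1)}$. The claim follows for small $c_0$. □

By truncating a method and applying Markov's inequality, Theorem 2(i) also gives the lower bound $\Omega(N_1+N_2)$ for the expected cost of any method that always returns an $\epsilon$-solution.

## 5. Conclusion

For convex components with Lipschitz $p$th derivatives, $p\ge2$, and $K$ above a constant, the dimension-free randomized evaluation complexity of problem (1) is $\tilde\Theta(N_1+N_2)$. For methods using gradients and Hessians, it is
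$$\tilde\Theta\big(qK^{2/9}+q^{5/7}K^{2/7}\big).$$
When values are not charged, a deterministic active set strategy reduces the first term to $q$, up to logarithms.

In that second cost model, our bounds determine the exponent of $K$ but not that of $q$. For $p=2$ and large $K$, the number of derivative evaluations lies between $q^{4/7}K^{2/7}$ and $q^{5/7}K^{2/7}$, up to logarithms. Closing this gap remains open. The results also do not cover the nonconvex components allowed in [4].
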